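# Short Proofs of the Power and Limits of Self-Directed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short, self-contained proofs of the two comparison theorems of Goldman and Sloan on self-directed learning. The first says that self-directed learning never costs more than learning with partial equivalence queries, and sometimes costs less. Its strictness follows from an oracle that needs only three answers per query. The second gives concept classes of VC-dimension 2 and self-directed learning complexity 3. We replace its line arrangements by three squares in a Boolean cube, for which the bound on the dimension is the inequality $4+2+1<8$. Finally, we iterate this construction, a variant of one by Ben-David, Eiron and Kushilevitz, to obtain every complexity $k\ge2$ at VC-dimension 2.

## 1 Introduction

A self-directed learner chooses an instance, predicts its label, and pays only if the prediction is wrong. Goldman and Sloan [7] compared this model with query learning in their Theorem 6 and with the Vapnik-Chervonenkis dimension in their Theorem 7. They do not designate a main theorem. The first gives their paper its title, and the second has its most intricate argument, which is only sketched. We therefore prove both at full strength. None of our proofs relies on a cited result.

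Sections 2 and 3 contain the definitions. In Section 4 we discuss the earlier proofs and say what is borrowed and what is simplified. In Section 5 we prove the comparison with query learning. Then in Section 6 we prove and strengthen the comparison with the VC-dimension. Section 7 concludes.

## 2 Preliminary Definitions

Let $X$ be a finite nonempty instance space. A *concept* is a subset of $X$, identified with its $0/1$ labeling of $X$. A *concept class* $C$ is a nonempty set of concepts. A set $Y\subseteq X$ is *shattered* if $C$ produces all $2^{|Y|}$ labelings of $Y$. The *VC-dimension* $\mathrm{VCD}(C)$ is the largest size of a shattered set.

A learner knows $C$ but not the *target* concept in $C$. It has *identified* the target when only one concept of $C$ is consistent with the answers received.

A *partial equivalence query* [11] is a map $h:X\to\{0,1,*\}$. A *counterexample* is an instance $x$ such that $h(x)\ne *$ and $h(x)$ differs from the target's label. The oracle returns a counterexample of its choice, or "yes" if there is none. We write $\text{LC-PARTIAL}(C)$ for the least number of such queries that suffices to identify every target against every oracle.

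## 3 The Self-Directed Learning Model

The model is due to Goldman, Rivest and Schapire [6]. In each *trial* the learner selects an instance it has not yet tried, predicts its label, and is told the true label. The session ends when the target is identified. The *self-directed learning complexity* $\mathrm{SDC}(C)$ is the least worst-case number of wrong predictions of a deterministic learner.

Since learners are deterministic, an adversary may choose the labels during the session, provided some concept is consistent with all of them. We do not charge for computation, although our learners for specific classes are all efficient.

## 4 Previous Work

Goldman and Sloan prove $\mathrm{SDC}\le\text{LC-PARTIAL}$ by a direct simulation. For strictness they analyze a corner-finding algorithm for boxes and quote a bound of Maass and Turán [10]. We keep their simulation, which we cannot shorten, and replace the other two ingredients by a direct count on initial segments. The idea that a long chain of concepts requires logarithmically many partial queries goes back to Maass and Turán [10, 11]. Thus Section 5 offers a shorter, self-contained proof, but no new technique.

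There are three earlier routes to classes with $\mathrm{SDC}>\mathrm{VCD}$.

* Goldman and Sloan use the cells cut out by the sides of a regular polygon, extended to lines. Their argument needs the VC-dimension of line arrangements, the order in which the lines cross, a region free of crossings, and a two-case adversary.
* A class of Warmuth, with ten concepts on five instances, has VC-dimension 2 and recursive teaching dimension 3, and the latter is a lower bound on SDC. See Doliwa, Fan, Simon and Zilles [5]. That class is smaller than ours, but its parameters are verified by inspecting its labelings of pairs and triples.
* Ben-David, Eiron and Kushilevitz [3, 2] obtain arbitrarily large SDC at each VC-dimension $d\ge3$. Devulapalli and Hanneke [4] restate their construction, with the same restriction on $d$. Kuhlmann [8] obtains unbounded SDC for intersection-closed classes of VC-dimension 2.

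The closest work is [3]. From it we take the idea of combining three copies of a class so that either answer to the first trial leaves one copy intact. We arrange the copies so that both constant concepts survive, and we bound the dimension by one count. This reaches VC-dimension 2 without geometry, teaching dimension, or inspection of labelings. The original theorem does not even need an induction.

Our account of [2, 3, 5, 8, 10, 11] rests on abstracts, later descriptions and memory, rather than a line-by-line comparison. We do not claim that any of the separations is itself new.

## 5 Relation to Other On-line and Query Learning Models

For $n\ge1$, let $H_n$ be the class of the $n+1$ initial segments $\{1,\dots,t\}$, $0\le t\le n$, of the instance space $\{1,\dots,n\}$. The following is Theorem 6 of [7].

**Theorem 1** *Every class $C$ satisfies $\mathrm{SDC}(C)\le\text{LC-PARTIAL}(C)$. Moreover,*
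$$\mathrm{SDC}(H_n)=1\qquad\text{and}\qquad \text{LC-PARTIAL}(H_n)\ge\log_3(n+1),$$
*so the inequality is strict for $H_n$ whenever $n\ge3$.*

**Proof:** To answer a query $h$, predict $h(x)$ on the instances with $h(x)\neq *$, looking up any label already seen, and stop at the first disagreement. This gives a legal answer at the cost of at most one mistake, which proves the inequality.

To learn $H_n$, predict 1 on the instances $1,2,\dots,n$ in order. A first mistake at $x$ shows that $t=x-1$, and no mistake shows that $t=n$. The first prediction of any learner can be wrong, so $\mathrm{SDC}(H_n)=1$.

Now consider a query $h$ for $H_n$. If any instance that $h$ labels 1 is negative, then so is the largest such instance. If any instance that $h$ labels 0 is positive, then so is the smallest such instance. Hence the oracle can always answer with one of these two instances or with "yes". Against this oracle, $q$ queries have at most $3^q$ sequences of answers. Distinct targets need distinct sequences, so $3^q\ge n+1$. ■

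A membership query [1] amounts to a partial query specified at one instance. An equivalence query, generalized or not, is a partial query with no $*$. So Theorem 1 also gives the comparison with each of the other five models listed in [7].¹

The gap is a constant against $\Omega(\log|X|)$, which is the order of the gap stated there for boxes.

¹ It makes no difference if a final, successful equivalence query is free. Once a learner has spent its worst-case budget, its next conjecture must be right for every consistent target, so the target is already identified.

## 6 Relation to the Vapnik-Chervonenkis Dimension

### 6.1 Three squares

Divide six instances into three *blocks* of two. Let $Q$ consist of the twelve concepts obtained by choosing a row of Figure 1 and filling in its two stars in any way.

| | Block 1 | Block 2 | Block 3 |
|---|:---:|:---:|:---:|
| Row 1 | $\ast\ \ast$ | $0\ 0$ | $0\ 0$ |
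| Row 2 | $1\ 1$ | $\ast\ \ast$ | $1\ 1$ |
| Row 3 | $0\ 0$ | $1\ 1$ | $\ast\ \ast$ |

*Figure 1: The class $Q$. Every instance has a 0 in one row and a 1 in another.*

The following is Theorem 7 of [7].

**Theorem 2** *The class $Q$ has $\mathrm{VCD}(Q)=2$ and $\mathrm{SDC}(Q)=3$. For every $n\ge0$ there is a class of $12+n$ concepts on $6+n$ instances with the same two parameters.*

**Proof:** Each block is shattered. Three instances are distributed among the blocks as $2,1,0$ in some order, or as $1,1,1$. A row with $a$ stars on these instances gives them $2^a$ labelings. So they receive at most $4+2+1$ or $2+2+2$ labelings, fewer than 8. Thus $\mathrm{VCD}(Q)=2$.

Whatever the first prediction is, some row has the opposite constant at that instance. The adversary answers according to this row throughout. The learner must still try both of its starred instances, and the adversary contradicts both predictions. Thus $\mathrm{SDC}(Q)\ge3$.

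Conversely, let the learner predict with the majority of the consistent concepts, in any order (the halving algorithm [9]). Each mistake removes at least half of them, and $12<2^4$. Thus $\mathrm{SDC}(Q)\le3$.

For the larger classes, add new instances $y_1,\dots,y_n$ and the concepts $\{y_1\},\dots,\{y_n\}$. Each $y_i$ belongs to only one concept, so it lies in no shattered pair. On the old instances the new concepts agree with $000000\in Q$. Hence the dimension is unchanged. The adversary labels every $y_i$ negative and otherwise plays as before. The learner starts by predicting 0 on the $y_i$, where a mistake identifies the target. Hence the complexity is unchanged. ■

### 6.2 Iterating the construction

The same count gives a stronger result, including families for Theorem 2 that need no added singletons.

**Theorem 3** *For all $k\ge2$ and $n\ge1$ there is a class of $3^{k-1}(n+1)$ concepts on $3^{k-1}n$ instances with VC-dimension 2 and self-directed learning complexity exactly $k$.*

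**Proof:** Let $C$ contain the constant concepts $\mathbf 0$ and $\mathbf 1$, and suppose that $\mathrm{VCD}(C)\le2$ and $\mathrm{SDC}(C)=m$. Take three copies of its instance space as blocks. Let $C^+$ consist of the three rows
$$(c,\mathbf 0,\mathbf 0),\qquad(\mathbf 1,c,\mathbf 1),\qquad(\mathbf 0,\mathbf 1,c),\qquad c\in C.$$
In each block two rows have opposite constants, so the rows are disjoint. Also, $C^+$ contains both constant concepts. We show that $\mathrm{VCD}(C^+)=2$ and $\mathrm{SDC}(C^+)=m+1$. The theorem follows by applying this step $k-1$ times to $H_n$, whose dimension and complexity are both 1.

On a single block every concept of $C^+$ agrees with a concept of $C$, because $\mathbf 0,\mathbf 1\in C$. So no triple within a block is shattered. Every other triple receives at most 7 labelings, as in Theorem 2. An instance of block 1 and an instance of block 2 receive $00$ and $10$ from row 1, $11$ from row 2, and $01$ from row 3. Thus $\mathrm{VCD}(C^+)=2$.

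For the lower bound, the adversary again commits to a row $i$ whose constant contradicts the first prediction. No instance of block $i$ has been tried, and labels outside that block reveal nothing about $c$. The learner must therefore learn $C$ on block $i$, where the adversary forces $m$ more mistakes.

For the upper bound, let $L$ be an optimal learner for $C$, and make its first trial in block 1. The answer excludes row 2 or row 3. Call the excluded row $j$ and the other one $i$. Now predict 1 on an instance of block $j$, where row 1 has $\mathbf 0$ and row $i$ has $\mathbf 1$.

* If this prediction is right, the target is in row $i$. Run $L$ afresh on block $i$. Only the first trial can add to its at most $m$ mistakes.
* If it is wrong, the target is in row 1. Resume $L$ on block 1. Only the trial in block $j$ adds to its at most $m$ mistakes.

Thus $\mathrm{SDC}(C^+)=m+1$. ■

To see that the two parameters are incomparable, it remains to recall Goldman and Sloan's example in the other direction, the $2^d$ monotone monomials on $d\ge1$ variables. They shatter the $d$ vectors with exactly one zero, so their VC-dimension is $d$. A learner who predicts 0 on the vectors in order of increasing weight first errs on the indicator vector of the target's variables. This identifies the target, so the complexity is 1.

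## 7 Conclusions and Open Problems

Both comparison theorems reduce to small counts. A partial query about an initial segment needs at most three answers, and the three squares of Figure 1 give any triple at most seven labelings.

Theorem 3 with $n=1$ gives classes of VC-dimension 2 with $\mathrm{SDC}(C)=1+\log_3(|C|/2)$. The halving algorithm gives $\mathrm{SDC}(C)\le\log_2|C|$ for every class. We do not know the best constant in front of the logarithm at VC-dimension 2.

## References

[1] Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] Shai Ben-David and Nadav Eiron. Self-directed learning and its relation to the VC-dimension and to teacher-directed learning. *Machine Learning*, 33:87–104, 1998.

[3] Shai Ben-David, Nadav Eiron, and Eyal Kushilevitz. On self-directed learning. In *Eighth Annual Conference on Computational Learning Theory*, pages 136–143, 1995.

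[4] Pramith Devulapalli and Steve Hanneke. The dimension of self-directed learning. In *Algorithmic Learning Theory*, 2024. arXiv:2402.13400.

[5] Thorsten Doliwa, Gaojian Fan, Hans Ulrich Simon, and Sandra Zilles. Recursive teaching dimension, VC-dimension and sample compression. *Journal of Machine Learning Research*, 15:3107–3131, 2014.

[6] Sally A. Goldman, Ronald L. Rivest, and Robert E. Schapire. Learning binary relations and total orders. In *30th Annual Symposium on Foundations of Computer Science*, pages 46–51, 1989.

[7] Sally A. Goldman and Robert H. Sloan. The power of self-directed learning. AAAI Spring Symposium, Technical Report SS-93-06, 1993. Theorem numbers refer to this version. Full version in *Machine Learning*, 14:271–294, 1994.

[8] Christian Kuhlmann. On teaching and learning intersection-closed concept classes. In *EuroCOLT 1999*, Lecture Notes in Artificial Intelligence 1572, 1999.

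[9] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[10] Wolfgang Maass and György Turán. On the complexity of learning from counterexamples. In *30th Annual Symposium on Foundations of Computer Science*, pages 262–267, 1989.

[11] Wolfgang Maass and György Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.
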